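# Tight Bounds on the Number of Rate Changes in Network Flow Deadline Scheduling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller that schedules flows with deadlines has to deploy every change of a sending rate. For $n$ flows with fixed routes, Gushchin, Tseng and Tang showed that an optimal offline rate control needs to change only at release times and deadlines, which gives $O(n^2)$ changes in total. We determine how far this number can be reduced when changes may occur at any time and all link capacities are multiplied by $\sigma\ge1$. The goal is to satisfy all deadlines of an instance that is schedulable at the original capacities. For every fixed $\sigma$, the worst-case number of changes is $\Theta(n^{1+1/\lfloor\sigma\rfloor})$. Thus the quadratic bound is optimal until capacity is doubled. The lower bound holds on a line with equal capacities, and on a two-hop star with unequal capacities. If routes have at most $H\ge3$ links, capacities differ by a factor of at most $\Gamma$, and $\sigma=1+\varepsilon$ with $0<\varepsilon\le1/8$, then the worst case is $n\cdot\min\{n,\Gamma H^{\Theta(1/\varepsilon)}\}$ up to constant factors. For fixed $H$ and $\Gamma$, any fixed capacity margin therefore makes the number of changes linear, with a constant that must be exponential in $1/\varepsilon$.**

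## I. Introduction

A centralized controller can help flows meet their deadlines by adjusting their rates over time. Gushchin, Tseng and Tang [1] studied this problem for fixed routes, assuming that rate decisions take effect instantly. Their linear programs rest on one structural fact [1, Proposition 1]: nothing is lost by keeping all rates constant between consecutive release times and deadlines. Such a control may still update every flow at every one of these events, for a total of up to $2n^2$ rate changes. On a single link, Earliest Deadline First (EDF) needs fewer than $4n$. We ask whether a network really needs quadratically many, and how much spare capacity it takes to avoid them.

Related questions have been studied in machine scheduling and switching. Sahni and Cho [2] showed that meeting deadlines on $m$ machines of different speeds can require order $mn$ preemptions when no extra speed is given. Beaumont et al. [3] showed that linearly many changes suffice for rate-limited tasks that share one resource and are released together. Alon, Azar and Berlin [4] determined the value lost on one machine when each job may be preempted at most $k$ times. Their nested time windows are the closest precursor of our first construction. Towles and Dally [5] traded speedup against the number of crossbar configurations for traffic with a common deadline. Henzinger et al. [6] traded extra capacity against the number of rounds in a routing update. Measuring deadline schedulers by the extra resources they need follows Phillips et al. [7].

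We count the total number of changes, allow arbitrary release times and deadlines, and allow extra capacity. We know of no earlier superlinear lower bound in this setting, and EDF shows that none can come from a single link. There are two main results, both for the offline problem.

1. For every fixed capacity factor $\sigma\ge1$, a schedulable instance needs $\Theta(n^{1+1/\lfloor\sigma\rfloor})$ changes in the worst case (Corollary 1 and Proposition 3). The exponent is $2$ at $\sigma=1.99$, drops to $3/2$ at $\sigma=2$, and stays there until $\sigma=3$.
2. Suppose that routes have at most $H\ge3$ links, the ratio of any two capacities is at most $\Gamma$, and $\sigma=1+\varepsilon$ with $0<\varepsilon\le1/8$. Then the worst case is $n\cdot\min\{n,\Gamma H^{\Theta(1/\varepsilon)}\}$ up to absolute constant factors (Propositions 2 and 4). The lower bound holds on trees.

The second upper bound covers the data center trees simulated in [1]. Its proof uses duality to replace flow sizes by weights, and then adapts the dynamic matching technique of Gupta and Peng [8].

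Section II defines the problem. Section III proves the lower bounds, Section IV gives the matching algorithms, and Section V lists what remains open.

## II. Problem Formulation

Subsection II-A recalls the model of [1]. Subsection II-B defines the quantity we study and illustrates it.

### A. Problem Setup

The network is a directed graph with link capacities $c(e)>0$. Each of the $n$ flows $f$ has a fixed route $P_f$, a release time $r_f$, a deadline $d_f>r_f$ and a size $s_f>0$. Its **lifespan** is $[r_f,d_f)$, and it is **active** during its lifespan. Release times and deadlines are called **events**.

A **rate control** $x$ gives each flow a nonnegative, right-continuous step function $x_f$ that has finitely many steps and vanishes outside the lifespan. It **satisfies the deadline** of $f$ if $\int x_f\ge s_f$. It is **$\sigma$-feasible** if

$$\sum_{f:\,e\in P_f}x_f(t)\le\sigma c(e)\qquad\text{for all links } e \text{ and times } t.$$

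An instance is **schedulable** if some 1-feasible control satisfies all deadlines. By [1, Proposition 1], allowing arbitrary integrable rates would not change this notion.

### B. Counting Rate Changes

A **rate change** is a pair $(f,t)$ such that $x_f$ is discontinuous at $t$. Starting and stopping count as changes, and $t$ need not be an event. Let $R(x)$ be the number of changes in $x$. For a schedulable instance, define

$$R_\sigma=\min\{R(x): x\text{ is }\sigma\text{-feasible and satisfies all deadlines}\}.$$

There are at most $2n$ events, so [1, Proposition 1] gives $R_\sigma\le R_1\le2n^2$. If an instance is not schedulable, our upper bounds apply to any schedulable subset of its flows, including a largest one. Logarithms are to base 2 unless indicated.

**Example 1** (short flows interrupt many long flows). *Take a line of $b$ unit-capacity links. Each link carries its own flow with lifespan $[0,1)$ and size $1-\delta$. Another $b$ flows cross the whole line. Their lifespans are evenly spaced, and each has length and size $\delta/b$. At $\sigma=1$ every long flow must pause for every short flow, which takes order $b^2$ changes. At $\sigma=2$ every flow can keep a constant rate throughout its lifespan.*

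## III. Analysis

Subsection III-A iterates Example 1 to obtain a lower bound for every capacity factor. Subsection III-B gives a different construction, for short routes and comparable capacities.

### A. Lines and Stars

**Proposition 1.** *Let $L\ge1$ and $b\ge2$ be integers, and let $0<\delta<1$. There is a schedulable instance with $(L+1)b^L$ flows on a line of unit-capacity links such that every $\sigma$-feasible control $x$ that satisfies $u$ deadlines obeys*

$$(1-\delta)\,u\le\sigma\Big(b^L+\frac{R(x)}{b}\Big).\tag{1}$$

*The same holds on a star with unequal capacities, in which all routes have two links and a common destination.*

*Proof:* We first define time windows of levels $0,\dots,L$. The only window of level 0 is $[0,1)$. Each window of level $\ell<L$ is divided into $b$ equal half-open **cells**, and the initial $\delta$ fraction of each cell is a window of level $\ell+1$. Level $\ell$ thus has $b^\ell$ disjoint windows of equal length.

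The line has $b^L$ links. For each $\ell$, divide it into $b^{L-\ell}$ segments of $b^\ell$ consecutive links. For every window $W$ and every segment of the same level, create a flow with lifespan $W$ and size $(1-\delta)|W|$, routed along that segment. Each level has exactly $b^L$ flows.

To schedule the instance, send each flow at rate 1 during the part of its window that lies outside the windows of the next level. At any time only one level sends, and its sending flows have disjoint routes. Every flow receives at least its size.

Now let $x$ be $\sigma$-feasible, and let $R_f$ be the number of changes of $x_f$. Choose a time $\tau$ uniformly from the union of the level-$L$ windows, and independently choose a uniform link $e$. For each $\ell$, exactly one flow $f_\ell$ of level $\ell$ is active at $\tau$ and uses $e$. It is uniformly distributed among the $b^L$ flows of its level. We claim that every flow $f$ of level $\ell$, with window $W$, satisfies

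$$\mathbb E\,[x_f(\tau)\mid f_\ell=f]\ \ge\ \frac1{|W|}\int_W x_f-\frac{\sigma R_f}{b}.\tag{2}$$

If $\ell=L$, then $\tau$ is conditionally uniform on $W$, so (2) holds. If $\ell<L$, then $\tau$ lies in each cell of $W$ with conditional probability $1/b$. On a cell where $x_f$ is constant, $x_f(\tau)$ equals the average of $x_f$ over that cell. There are at most $R_f$ other cells. On each of them the average is at most $\sigma$, while $x_f(\tau)\ge0$. This proves (2).

The flows $f_0,\dots,f_L$ share link $e$. Therefore

$$\sigma\ \ge\ \sum_{\ell=0}^{L}\mathbb E\,x_{f_\ell}(\tau)\ \ge\ b^{-L}\Big((1-\delta)u-\frac{\sigma R(x)}b\Big),$$

which is (1).

For the star, keep the same flows and lifespans, and multiply the size of each level-$\ell$ flow by $b^\ell$. Route that flow over a private link of capacity $b^\ell$ and then over a common link of capacity $b^L$. The schedule above, with level-$\ell$ rates multiplied by $b^\ell$, is 1-feasible.

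In a $\sigma$-feasible control, the private links bound the normalized rates $x_f/b^\ell$ by $\sigma$, so these rates satisfy (2). Choose $\tau$ and $f_0,\dots,f_L$ as before. Given $\tau$, the expectation of $\sum_\ell x_{f_\ell}(\tau)/b^\ell$ is $b^{-L}\sum_f x_f(\tau)$. The common link bounds this by $\sigma$, and (1) follows again. ■

**Corollary 1.** *The following hold for schedulable instances on unit-capacity lines, and also on two-hop stars with unequal capacities.*

*(a) For every fixed $\sigma\ge1$, some instances with at most $n$ flows have $R_\sigma=\Omega(n^{1+1/\lfloor\sigma\rfloor})$.*

*(b) If $1\le\sigma=o(\log n/\log\log n)$, some instances with at most $n$ flows have $R_\sigma\ge n(\log n)^{\omega(1)}$.*

*(c) For every integer $k\ge1$ and infinitely many $n$, there is an instance with $n$ flows on which any 1-feasible control making at most $k$ changes per satisfied deadline satisfies at most $2n\log(8k)/\log n$ deadlines.*

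*Proof:* For (a) and (b), put $b=\lfloor(n/(L+1))^{1/L}\rfloor$. When all deadlines are satisfied, (1) gives

$$R_\sigma\ge b^{L+1}\Big(\frac{(1-\delta)(L+1)}{\sigma}-1\Big).$$

For (a), take $L=\lfloor\sigma\rfloor$ and fix $\delta$ so small that $(1-\delta)(L+1)>\sigma$.

For (b), take $L=\lceil4\sigma\rceil$ and $\delta=1/2$. Then $b=(\log n)^{\omega(1)}$, so $b\ge L$ for large $n$. Hence $b^L\ge(b+1)^L/3\ge n/(3L+3)$, and $R_\sigma\ge b^{L+1}\ge nb/(3L+3)$.

For (c), take $\sigma=1$, $\delta=1/4$, $b=4k$ and $n=(L+1)b^L\le(8k)^L$. If $R(x)\le ku$, then (1) gives $u\le2b^L=2n/(L+1)$. ■

### B. Short Routes and Comparable Capacities

Proposition 1 uses either long routes or very different capacities. Without them, one short flow can still disturb many flows indirectly. A flow that slows down must catch up at another time, which forces its neighbors to slow down then. A margin of $\varepsilon$ weakens this effect by only $O(\varepsilon)$ at each step.

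**Proposition 2.** *Let $n\ge2$, $H\ge2$ and $D\ge1$ be integers, let $\Gamma\ge1$, and let $0\le\varepsilon\le1/(4D)$. There is a schedulable instance on a tree, with at most $n$ flows, routes of at most $H$ links and capacities in $[1,\Gamma]$, for which*

$$R_{1+\varepsilon}\ \ge\ \frac n{32}\,\min\Big\{n,\ \Gamma\sum_{i=0}^{D-1}(H-1)^i\Big\}.\tag{3}$$

*Proof:* Let $S$ be the sum in (3), and put

$$T=\lceil n/2\rceil,\qquad G=\min\{\lfloor\Gamma\rfloor,\lfloor n/2\rfloor\},\qquad M=\min\{S,\lfloor n/(2G)\rfloor\}.$$

Start with a root link of capacity $G$, and build a **branch** as follows. Its route of depth 1 consists of the root link followed by $H-1$ new links. For each new link $e$ of a route of depth $i<D$, create a child route of depth $i+1$, consisting of $e$ followed by $H-1$ new links. All new links have capacity 1 and lead to new nodes. This produces $S$ routes, of which we keep the first $M$ in breadth-first order. The network consists of $G$ identical branches that share only the root link.

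Each of the $GM$ routes carries one long flow, with size $T$ and lifespan $[0,2T)$. In addition, $T$ short flows use only the root link. They have size $G$ and lifespans $[2j,2j+1)$ for $0\le j<T$. There are at most $n$ flows in total.

Call $[j,j+1)$ a **home slot** of a long flow if $j$ has the same parity as its depth, and an **away slot** otherwise. Send the short flows at rate $G$, and each long flow at rate 1 in its home slots. This control is 1-feasible and satisfies all deadlines.

Consider any $(1+\varepsilon)$-feasible control that satisfies all deadlines. For a route of a branch, let $\alpha GT$ and $\beta GT$ be the total traffic sent by its $G$ copies in home slots and in away slots, respectively. The deadlines give $\alpha+\beta\ge1$. At depth 1, the root link and the short flows give $\beta\le\varepsilon$.

A child shares a unit link with its parent, and its away slots are the parent's home slots. Hence

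$$\beta_{\rm child}\le1+\varepsilon-\alpha_{\rm parent}\le\beta_{\rm parent}+\varepsilon.$$

Every route therefore has $\beta\le D\varepsilon\le1/4$, and so $\alpha-\beta\ge1/2$.

If a long flow has constant rate on $[2j,2j+2)$, its home and away traffic in that interval are equal. Otherwise it has a change inside the interval, and the two amounts differ by at most $1+\varepsilon\le2$, since the flow uses a unit link. The $G$ copies of each route thus make at least $GT/4$ changes. The total is at least $GMT/4$. Since $T\ge n/2$ and $GM\ge\min\{n/4,\Gamma S/2\}$, we obtain (3). ■

For $H\ge3$ and $0<\varepsilon\le1/8$, take $D=\lfloor1/(4\varepsilon)\rfloor$. Then $D-1\ge1/(12\varepsilon)$ and $H-1\ge\sqrt H$, so

$$R_{1+\varepsilon}\ge\frac n{32}\min\{n,\ \Gamma H^{1/(24\varepsilon)}\}.\tag{4}$$

For $\varepsilon=0$, take $H=2$, $\Gamma=1$ and $D=n$. This shows that, without a margin, $n^2/32$ changes can be necessary even on a unit-capacity line with routes of at most two links.

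## IV. Algorithmic Solutions

Subsection IV-A matches Corollary 1(a) on every network. Subsection IV-B matches (4) up to constant factors and the constant in the exponent of $H$.

### A. General Networks: Block Averaging

The proof of [1, Proposition 1] averages all rates over one common partition of time. We use $L$ partitions and spend one copy of the capacity on each. The decomposition into blocks is the standard one from range searching [9].

**Proposition 3.** *For every schedulable instance and every integer $L\ge1$, there is an $L$-feasible control that satisfies all deadlines and changes the rate of each flow at most $2L\lceil(2n)^{1/L}\rceil$ times.*

*Proof:* Let $x$ be a 1-feasible control that satisfies all deadlines, and put $b=\lceil(2n)^{1/L}\rceil$. The events divide the time horizon into fewer than $2n$ intervals. Subdivide these to obtain exactly $b^L$ intervals. For $\ell=0,\dots,L-1$, group them into consecutive **blocks** of level $\ell$, each containing $b^\ell$ intervals.

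Partition each lifespan into the maximal blocks that it contains. There are at most $b$ of level $L-1$ and at most $2(b-1)$ of each lower level. On each block in the partition of $f$, replace $x_f$ by its average over that block. This preserves $\int x_f$ and leaves at most $2Lb$ changes.

Fix a link $e$, a time $t$ and a level $\ell$. All flows whose block at time $t$ has level $\ell$ are averaged over the same block. Their new load on $e$ is at most the average load of $x$ on $e$ over that block, which is at most $c(e)$. Summing over the $L$ levels proves feasibility. ■

Taking $L=\lfloor\sigma\rfloor$ and using Corollary 1(a), the worst case of $R_\sigma$ is $\Theta(n^{1+1/\lfloor\sigma\rfloor})$ for every fixed $\sigma\ge1$.

Taking $L=\lceil\log(2n)/\log\log n\rceil$ gives $O(\log^2n)$ changes per flow. By Corollary 1(b), no capacity factor of smaller order guarantees polylogarithmically many changes per flow, even on average.

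### B. Short Routes: A Linear Number of Changes

**Proposition 4.** *Let $H\ge2$ and $0<\varepsilon\le1$. Every schedulable instance with routes of at most $H$ links and capacity ratio at most $\Gamma$ has*

$$R_{1+\varepsilon}\le\Gamma H^{O(1/\varepsilon)}\,n.$$

Scale the capacities into $[1,\Gamma]$, and fix a 1-feasible control $x$ that satisfies all deadlines. Put

$$K=\lceil4/\varepsilon\rceil+3,\qquad\rho=4H,\qquad V=5(H+1)K\rho^K\Gamma.$$

The number of changes is not a convex function of the control. We therefore first bound the **variation** $\operatorname{Var}(y)$, the sum of the absolute values of all jumps of all the functions $y_f$. Let $\mathcal Y$ be the set of 1-feasible controls that change only at events and have variation at most $Vn$. This is a compact convex set of finite dimension.

Lemma 1 shows that $\mathcal Y$ contains a good control for any fixed flow weights. Lemma 2 deduces that one control in $\mathcal Y$ is good for every flow. Lemma 3 converts small variation into few changes. The lazy recomputation and the shifted weight groups in Lemma 1 come from [8].

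**Lemma 1.** *For any weights $\pi_f\ge0$, there is $y\in\mathcal Y$ with $\pi\cdot y(t)\ge(1-3/K)\,\pi\cdot x(t)$ for all $t$.*

*Proof:* Flows of weight zero get rate zero and are ignored. An **allocation** is a nonnegative rate vector that respects the original capacities.

*Step 1: grouping.* Fix a shift $a\in\{0,\dots,K-1\}$. Define integers $g(f)$ and $i(f)$ by

$$\lfloor\log_\rho\pi_f\rfloor-a=K\,g(f)+i(f),\qquad0\le i(f)<K.$$

Call $g(f)$ the group of $f$, and put $\theta_g=\rho^{a+Kg}$. The weights in group $g$ lie in $[\theta_g,\theta_{g+1})$.

For this shift, discard the flows with $i(f)=0$, giving them rate zero and reduced weight $w_f=0$. Every other flow gets the reduced weight

$$w_f=\pi_f-2H\theta_{g(f)}.$$

For these flows, $\theta_{g(f)}\le w_f\le\rho^K\theta_{g(f)}$ and $w_f\ge(1-2H\rho^{-i(f)})\pi_f$.

As $a$ varies, $i(f)$ takes each of its $K$ values once. Since $\sum_{i\ge1}2H\rho^{-i}\le1$, the average of $w_f$ over the shifts is at least $(1-2/K)\pi_f$.

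*Step 2: one group.* For each group $g$ separately, maintain an allocation $z^g$ on its active, undiscarded flows. Let $\mu_g$ be the largest reduced weight of any such allocation. Process the releases and deadlines of these flows one at a time. A released flow starts at rate zero, and a flow that reaches its deadline has its rate set to zero. If afterwards $w\cdot z^g<(1-1/K)\mu_g$, replace $z^g$ by an optimal allocation.

No rate in an allocation exceeds $\Gamma$. Hence one release or deadline increases the gap $\mu_g-w\cdot z^g$ by at most $\Gamma\rho^K\theta_g$. The gap is zero initially and after each replacement. If the next replacement occurs $N$ releases and deadlines later, then at that moment

$$\mu_g/K<N\Gamma\rho^K\theta_g.$$

The old and the new allocation each have $\ell_1$-norm at most $\mu_g/\theta_g$. The replacement thus moves $z^g$ by at most $2KN\Gamma\rho^K$ in this norm. Setting a rate to zero at a deadline moves it by at most $\Gamma$.

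Let $z=\sum_gz^g$. There are at most $2n$ releases and deadlines over all groups, so

$$\operatorname{Var}(z)\le5K\rho^K\Gamma n.\tag{5}$$

The restriction of $x(t)$ to the undiscarded flows of one group is an allocation. Consequently,

$$w\cdot z(t)\ge(1-1/K)\,w\cdot x(t).\tag{6}$$

*Step 3: combining groups.* The vector $z$ may overload links, so we make lower groups yield to higher ones. Let $\lambda_{e,g}\in[0,1]$ be the load of $z^g$ on $e$ divided by $c(e)$. At each time, define

$$y_f=z_f\prod_{e\in P_f}\ \prod_{g>g(f)}(1-\lambda_{e,g}).\tag{7}$$

The load of $y$ on $e$, divided by $c(e)$, is at most

$$\sum_g\lambda_{e,g}\prod_{g'>g}(1-\lambda_{e,g'})=1-\prod_g(1-\lambda_{e,g})\le1.\tag{8}$$

Thus $y$ is 1-feasible.

Next we bound the weight lost in (7). The flows on $e$ in groups below $g$ have $\sum\pi_fz_f\le c(e)\sum_{g'<g}\theta_{g'+1}\le2c(e)\theta_g$. Using $1-\prod(1-\lambda)\le\sum\lambda$, we get

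$$\pi\cdot z-\pi\cdot y\ \le\ \sum_{e,g}\lambda_{e,g}\cdot2c(e)\theta_g\ \le\ \sum_f2H\theta_{g(f)}z_f.$$

Hence $\pi\cdot y\ge w\cdot z$.

To bound the variation, differentiate (7) with respect to one coordinate $z_f$. The derivative of $y_f$ lies in $[0,1]$. Any other coordinate that depends on $z_f$ belongs to a lower group, and depends on it through $\lambda_{e,g(f)}$ for links $e\in P_f$. The total absolute contribution of one such link is at most

$$\sum_{g<g(f)}\lambda_{e,g}\prod_{g<g'<g(f)}(1-\lambda_{e,g'})\le1,$$

by the identity in (8). Every column of the Jacobian therefore has $\ell_1$-norm at most $H+1$. The domain of (7) is a product of allocation polytopes and is convex, so the map is $(H+1)$-Lipschitz in $\ell_1$. With (5), this gives $y\in\mathcal Y$.

Finally, average the controls obtained for the $K$ shifts. The average lies in $\mathcal Y$. By (6) and Step 1, its weight at time $t$ is at least $(1-1/K)(1-2/K)\,\pi\cdot x(t)\ge(1-3/K)\,\pi\cdot x(t)$. ■

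**Lemma 2.** *There is $y\in\mathcal Y$ with $\int y_f\ge(1-3/K)s_f$ for every flow $f$.*

*Proof:* The set $C=\{(\int y_f)_f:y\in\mathcal Y\}$ is compact and convex. Suppose that it is disjoint from the closed convex set $\{v:v\ge(1-3/K)s\}$. Strict separation then gives a vector $\pi$ with $\pi\cdot v<(1-3/K)\,\pi\cdot s$ for all $v\in C$. We have $\pi\ge0$ because the second set is closed under increasing any coordinate. Integrating the inequality of Lemma 1 for this $\pi$ gives a contradiction. ■

**Lemma 3.** *For every $y\in\mathcal Y$, there is a $(1+1/K)$-feasible control $y'$ with $\int y'_f=\int y_f$ for all $f$ and $R(y')\le2(1+H+KHV)n$.*

*Proof:* Slice the region under each $y_f$ horizontally at the values that $y_f$ takes, and split each slice into maximal intervals. This writes

$$y_f=\sum_ph_p\mathbf 1_{I_p}$$

as a finite sum of **pulses**, with heights $h_p>0$ and half-open intervals $I_p$ inside the lifespan. Summed over all flows, $2\sum_ph_p=\operatorname{Var}(y)$.

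Consider a link $e$ used by some flow. For each pulse of a flow that uses $e$, place mass $h_p$ at both endpoints of $I_p$. Let $m_e$ be the total mass, so that $\sum_em_e\le HVn$.

Scan the time axis from left to right. Make a cut at a point whenever the mass accumulated after the previous cut, including the mass at that point, exceeds $1/K$. There are at most $Km_e$ cuts. They leave at most $Km_e+1$ open intervals, which we call the **periods** of $e$. Each period contains mass at most $1/K$.

A pulse on $e$ that meets a period either covers it or has an endpoint inside it. Pulses of the first kind have total height at most $c(e)$. Those of the second kind have total height at most $1/K\le c(e)/K$. Hence $h'=h$ solves the following system in nonnegative variables $h'_p$:

$$\sum_{p\text{ on }e:\ I_p\cap Q\ne\emptyset}h'_p\le(1+1/K)\,c(e)\qquad\text{for each used link }e\text{ and each of its periods }Q,\tag{9a}$$

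$$\sum_{p\text{ of }f}h'_p\,|I_p|=\int y_f\qquad\text{for each flow }f.\tag{9b}$$

At most $Hn$ links are used, so (9) has at most $(1+H+KHV)n$ constraints. A basic feasible solution has at most that many positive variables. Let $y'$ consist of the pulses with these heights.

Each pulse causes at most two changes, and (9b) preserves the traffic of every flow. Constraint (9a) gives the capacity bound away from the cuts, and right-continuity extends it to the cuts. ■

*Proof of Proposition 4:* Apply Lemma 3 to the control from Lemma 2, and divide all rates by $1-3/K$. All deadlines are then satisfied, with capacity factor $(K+1)/(K-3)\le1+\varepsilon$. The number of changes is $O(K^2H^2(4H)^K\Gamma n)$, which is at most $\Gamma H^{O(1/\varepsilon)}n$. ■

The weights are needed only in the analysis. To compute the control, first minimize the variation over the 1-feasible controls that change only at events and deliver at least $(1-3/K)s_f$ for each flow. Then find a basic feasible solution of (9) and scale it. Both optimization steps are linear programs of polynomial size.

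Proposition 4, the bound $R_{1+\varepsilon}\le2n^2$ and inequality (4) together give the second result stated in the introduction.

## V. Conclusion

The quadratic number of rate changes allowed by [1, Proposition 1] is necessary in the worst case for every fixed capacity factor below 2. For every fixed factor $\sigma\ge1$, the optimal exponent is $1+1/\lfloor\sigma\rfloor$. When route length and capacity ratio are bounded, any fixed margin $\varepsilon>0$ gives linearly many changes. Once routes may have three links, the constant must grow exponentially in $1/\varepsilon$.

We leave three questions open. For two-link routes, our lower bound on the constant is linear in $1/\varepsilon$, while our upper bound is exponential. We have no matching upper bound for the loss of deadlines in Corollary 1(c). Finally, our lower bounds also apply to online controllers, but both algorithms require the flows to be known in advance.
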